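# Silent Collapse: The Ultra-Rich Limit of Online SGD for Normalized ReLU Networks with a Separating Shortcut

Claude

*Autonomous unpublished manuscript*

## Abstract

Dividing the output of a neural network by a large constant $\gamma$ places it in the "ultra-rich" regime. Atanasov et al. (2025) observed that networks in this regime follow similar trajectories and learn similar functions, and proposed the limit $\gamma\to\infty$ for analytical study. We solve this limit for online SGD on a class of nonlinear networks. These are ReLU networks of any fixed depth whose last hidden layer is normalized and receives a trainable shortcut from fixed features that separate the classes. Labels are noiseless and balanced, the loss is MSE or cross-entropy, and the learning rate satisfies $\eta\log\gamma\to0$.

For two connected classes, any widths, and an explicit condition on the initialization, training has two stages. Over order $\gamma/\eta$ steps, while the loss is flat, the features of every input in the support of the data collapse onto the readout direction of its class. The loss then falls over order $\gamma^2/\eta$ steps, along an explicit curve that is independent of the data, the depth and the initialization.

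For any number of classes, made of finitely many connected clusters, we prove the same collapse and the same curve up to a prescribed error. This case requires that the shortcut isolate each cluster, that the last layer be wide and nondegenerate, and that the readout start near a simplex of sufficiently large, $\gamma$-independent scale. The readout then follows the gradient flow of the unconstrained features model. We use no weight decay and no linearization of the network.

## 1 Introduction

Much of our understanding of neural network training comes from limits in which the dynamics simplify. If the output of a centered network is divided by $\gamma$, the limit $\gamma\to0$ turns it into a kernel method (Chizat et al., 2019). In the maximal update parameterization, $\mu$P, the constant $\gamma$ measures the strength of feature learning independently of the width (Geiger et al., 2020; Yang & Hu, 2021; Bordelon & Pehlevan, 2022).

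Atanasov et al. (2025) explored the opposite end, $\gamma\gg1$, in online training. They found a plateau lasting order $\gamma/\eta$ steps, during which the representation aligns with the task. After the plateau, networks with different large $\gamma$ had strikingly similar losses and outputs. Their scaling laws were derived in a linear network of width one. They left open what a nonlinear network converges to as $\gamma\to\infty$.

For a homogeneous network, large $\gamma$ is equivalent to small initialization. This equivalence fails when the features are normalized before the readout, as is standard in transformers. The readout alone must then supply the factor $\gamma$, which takes so long that the features have time to become optimal. We make this precise for deep ReLU networks with a separating shortcut. Under the assumptions of Sections 2 and 3, we prove the following.

- **Collapse precedes the loss drop.** For $\gamma\ll\eta t\ll\gamma^2$, every input is classified correctly and the within-class variability of the features vanishes. The loss is still at its initial value. We call this phase *silent collapse*.
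- **The limit is universal.** The network function follows an explicit trajectory determined by the loss and the number of classes. This is exact for two connected classes (Theorem 1). For more classes or clusters it holds up to a prescribed error, under stronger assumptions on the shortcut and the initialization (Theorem 2).
- **Unconstrained features are derived.** After the collapse, the features minimize the loss for the current readout at every step, as though they were free variables.
- **The phase portrait gains a boundary.** The loss drops a factor $\gamma$ later than in homogeneous networks, and the hidden weights stay bounded as $\gamma\to\infty$.

### 1.1 Related Works

The large-$\gamma$ limit has mostly been studied through small initialization, which produces stepwise learning (Saxe et al., 2014; Jacot et al., 2021) and silent alignment (Atanasov et al., 2022). Montanari & Urbani (2025) used dynamical mean field theory to describe slowly growing readout weights, with a faster first layer, in two-layer networks. Our separation of timescales is of that kind. The reverse separation, with a fast readout, appears in Han et al. (2022) and Marion & Berthier (2023).

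Neural collapse was identified by Papyan et al. (2020). It is usually analyzed in the unconstrained features model, which treats the last-layer features as free variables (Mixon et al., 2020; Fang et al., 2021). Yaras et al. (2022) study its normalized version. Súkeník et al. (2025) show that global minimizers of deep regularized ResNets and transformers are approximately collapsed.

The closest results on training dynamics are the following three. Jacot et al. (2025) prove collapse for networks with a wide first layer, a deep linear head and weight decay. Wu & Mondelli (2025) treat a regularized three-layer mean-field network. Min et al. (2025) treat gradient flow on two-layer ReLU networks with orthogonally separable data. In these works, collapse concerns a finite training set late in training, and Hui et al. (2022) caution that it need not extend to test data. Our collapse holds on the whole support of the distribution and occurs before the loss moves.

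Our main estimate adapts the perceptron argument of Novikoff (1962), which Brutzkus et al. (2018) applied to two-layer networks. We combine it with the Euler identity for quasi-homogeneous networks (Kunin et al., 2023) and with the fact that normalization makes gradients orthogonal to rescalings (Arora et al., 2019). Our use of a full-rank initialization to exclude bad limits is in the spirit of Chizat & Bach (2018). The treatment of ReLU kinks follows Davis et al. (2020) and Bolte & Pauwels (2021).

## 2 Setup and Notation

There are $C\ge2$ equally likely classes. The input distribution has compact support $\mathcal X\subset\mathbb R^D$, the classes have disjoint compact supports, and $c=c(x)$ is the label of $x$. The network is

$$
z=A\varphi(x)+V\psi(x;\vartheta)\in\mathbb R^N,\qquad h=\frac{z}{\max(|z|,r)},\qquad f=\frac1\gamma Wh .
$$

Here $\psi$ is a feed-forward ReLU network with $L-1\ge1$ layers. Its layers may be dense or convolutional, and may have biases and fixed multipliers. The map $\varphi$ is a fixed continuous feature map into a Euclidean space, for example $\varphi(x)=(x,1)$. The floor $r>0$ is arbitrary, and $h$ is a unit vector whenever $|z|\ge r$. At fixed width, $\mu$P takes this form after the weights are divided by $\sqrt N$. We do not subtract the initial output, which is $O(1/\gamma)$.

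Write $\theta=(A,V,\vartheta)$, $Z=[A\ V]$ and $\Psi=(\varphi,\psi)$, so that $z=Z\Psi$. The norm $|\cdot|$ is Euclidean or Frobenius, and $\hat w=w/|w|$.

Let $y_c$ be the one-hot vector of class $c$ with its mean subtracted. The loss $\ell(f,c)$ is either $\frac12|f-y_c|^2$ or cross-entropy. The residual is $\Delta(f,c)=-\nabla_f\ell(f,c)$. For both losses, $\Delta(0,c)=y_c$ and $0\preceq\nabla^2\ell\preceq I$.

We take $W_0$ *centered*, meaning that its rows $w_c$ sum to zero. Training preserves this, and for cross-entropy it is no loss of generality. A *simplex* is a centered $C\times N$ matrix $U$ with unit rows $U_c$ and pairwise inner products $-1/(C-1)$.

All of $(W,\theta)$ is trained by SGD with learning rate $\eta$, on fresh independent batches of any fixed size. Backpropagation uses a fixed slope in $[0,1]$ at each kink. We fix the network, the data, the initialization and a horizon $\Omega>0$, and consider

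$$
\gamma\to\infty,\qquad \eta\log\gamma\to0,\qquad t\le T=\lfloor\Omega\gamma^2/\eta\rfloor .
$$

"With high probability" (w.h.p.) refers to this limit. We use the rescaled readout $X_t=W_t/\gamma$ and the two clocks $\tau=\eta t/\gamma$ and $\omega=\eta t/\gamma^2$.

### 2.1 Why a Shortcut?

A narrow ReLU network may be unable to separate the classes at all, so some expressivity assumption is needed. We place it on the shortcut, in one of two forms.

**(A)** There are two classes, each with connected support. Some vector $p$ satisfies $\chi(x)\langle p,\varphi(x)\rangle\ge1$ on $\mathcal X$, where $\chi=1$ on class 1 and $\chi=-1$ on class 2.

**(B)** The set $\mathcal X$ is a finite disjoint union of compact connected clusters, each lying in one class. For each cluster $j$, some vector $p_j$ satisfies $\langle p_j,\varphi\rangle\ge1$ on that cluster and $\langle p_j,\varphi\rangle=0$ on the others.

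With $\varphi(x)=(x,1)$, the inequality in (A) is linear separability. Condition (B) holds for finitely supported data with linearly independent features.

For inputs on a sphere, (B) holds for *any* finite family of clusters when $\varphi$ is a frozen ReLU layer with Gaussian weights and biases, with probability tending to one in its width. Indeed, each cluster is covered by finitely many small caps that avoid the other clusters. A wide layer contains a unit approximating each cap, and a large multiple of their sum gives $p_j$.

Both conditions survive multiplying $\varphi$ by any nonzero constant, so the shortcut may be arbitrarily weak compared with the deep branch. We assume nothing about the trajectory of that branch.

## 3 Main Results

### 3.1 The Limiting Dynamics

The unconstrained features model chooses the best feature in the unit ball for each class:

$$
u_c(X)=\operatorname*{argmin}_{|h|\le1}\ell(Xh,c),\qquad \mathcal V(X)=\frac1C\sum_c\min_{|h|\le1}\ell(Xh,c).
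$$

The minimizer is unique wherever we use it. Define the logit gap $b(\omega)$ and the limiting loss $\mathcal L_\infty(\omega)=\ell(b(\omega)y_c,c)$ as follows.

| Loss | Logit gap $b=b(\omega)$ | $\mathcal L_\infty(\omega)$ |
|---|---|---|
| MSE | $b=1-e^{-\omega/(C-1)}$ | $\frac{C-1}{2C}e^{-2\omega/(C-1)}$ |
| Cross-entropy | $e^b-1+(C-1)b=\frac{C\omega}{C-1}$ | $\log\big(1+(C-1)e^{-b}\big)$ |

For two classes, let $\bar h(\theta)=\mathbb E[\chi h]$ and $\bar h_0=\bar h(\theta_0)$. Our condition on the initialization is that, for some $\varrho>0$,

$$
\bar h_0\ne0,\qquad |\bar h(\theta)|\ge\tfrac12|\bar h_0|\ \text{ for }|\theta-\theta_0|\le\varrho,\qquad \langle w_1(0),\bar h_0\rangle\ge-\tfrac12\varrho|\bar h_0| . \tag{1}
$$

By continuity, (1) holds whenever the two initial class means differ and $\langle w_1(0),\bar h_0\rangle\ge0$. Given distinct class means, this includes a zero readout and at least one of $\pm W_0$ for any $W_0$.

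**Theorem 1 (Two classes).** *Assume (A) and (1). For any depth, any widths and either loss:*

*(a) For every $\varepsilon>0$ there is $\tau_0$, independent of $\gamma$, with the following property. W.h.p., at all steps $\tau_0\gamma/\eta\le t\le T$, every $x\in\mathcal X$ is classified correctly and*
$$|h_t(x)-u_{c(x)}(X_t)|\le\varepsilon .$$

*(b) For every $\delta>0$, w.h.p.,*
$$\max_{t\le T}\ \sup_{x\in\mathcal X}\ \big|f_t(x)-b(\eta t/\gamma^2)\,y_{c(x)}\big|\le\delta .$$

*(c) There is $K$, independent of $\gamma$, such that w.h.p. $|\theta_t|\le K$ for all $t\le T$, and the mean of $|h_t(x)-u_{c(x)}(X_t)|^2$ over the examples drawn at steps $T/2\le t<T$ is at most $K/\gamma^2$.*

For two classes, $u_c(X_t)$ is simply $\hat w_c(t)$.

**Theorem 2 (Any number of classes).** *Fix $C$, the loss, $\Omega$ and $\delta>0$. There is $\delta_0>0$, depending only on these, with the following property. Assume (B). Let $Y_0$ be centered and within $\delta_0$ of a simplex $U$, and suppose that $Z_0^\top$ maps $\ker Y_0$ onto $\mathbb R^{\dim\Psi}$. Then there is $\sigma_0$ such that, for $W_0=\sigma Y_0$ with any fixed $\sigma\ge\sigma_0$:*

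- *conclusions (a) and (c) hold, and (b) holds for the given $\delta$;*
- *w.h.p., $|u_c(X_t)-U_c|\le\delta$ for all $c$ and all $t\le T$;*
- *the readout follows the gradient flow of $\mathcal V$, in the sense that*

$$
\max_{t\le T}\Big|X_t+\frac{\eta}{\gamma^2}\sum_{k<t}\nabla\mathcal V(X_k)\Big|\to0\quad\text{in probability}. \tag{2}
$$

A centered, suitably normalized Gaussian $Y_0$ is within $\delta_0$ of a simplex with probability tending to one as $N\to\infty$. The rank condition holds almost surely for an independent Gaussian $Z_0$ once $N\ge\dim\Psi+C-1$. The scale $\sigma_0$ depends on the data, the network, $Y_0$ and $\theta_0$, but not on $\gamma$. In Theorem 2 the angles between classes are inherited from the initial readout. The collapse within classes is produced by training.

### 3.2 Phase Portrait of $\eta$ with $\gamma$

**Corollary 3.** *In the setting of either theorem, stop training after $n=n(\gamma)\le T$ steps. The following hold in probability.*

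1. *No training. If $\eta n/\gamma\to0$, the parameters converge to their initial values.*
2. *Silent collapse. If $\eta n/\gamma\to\infty$ and $\eta n/\gamma^2\to0$, then $\sup_x|h_n(x)-\hat w_{c(x)}|\to0$ and the test error is zero w.h.p. The test loss tends to $\mathcal L_\infty(0)$.*
3. *Loss drop. If $\eta n/\gamma^2\to\omega>0$, the test loss tends to $\mathcal L_\infty(\omega)$, up to $O(\delta)$ in Theorem 2.*

**Accuracy and loss have different boundaries.** The first boundary, $\eta\sim\gamma/n$, is the lower edge of the portrait of Atanasov et al. (2025). The second, $\eta\sim\gamma^2/n$, cannot be seen in a portrait colored by accuracy.

**Large-$\gamma$ networks learn the same function.** By Theorem 1(b), any two networks satisfying its assumptions agree in the limit, at every input and every value of $\omega$. They may differ in depth, width, initialization and batch size.

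**Hidden weights stay bounded.** Atanasov et al. (2025) observe weight movement of order $\gamma^{1/L}$ in feed-forward networks. Here the hidden weights are $O(1)$ and the readout supplies the entire scale.

## 4 A Simple Argument Explaining the Limit

### 4.1 The Loss Curve

The readout update is $\eta/\gamma^2$ times the batch average of $\Delta(Xh,c)h^\top$. Since $|h|\le1$ and $|\Delta(f,c)|\le1+|f|$, for every learning rate

$$
|f_t(x)|\le|X_t|\le(1+|X_0|)e^{\eta t/\gamma^2}-1 . \tag{3}
$$

So the loss cannot move while $\omega\ll1$. The hidden weights, in contrast, receive updates of order $\eta|X_t|$. If they keep the features optimal, the readout obeys

$$
\frac{dX}{d\omega}=F(X):=\frac1C\sum_c\Delta(Xu_c,c)\,u_c^\top=-\nabla\mathcal V(X).
$$

Take $X=aU$ for a simplex $U$, and set $b=Ca/(C-1)$. Then $XU_c=by_c$ and $\Delta(by_c,c)=qy_c$. Here $q=1-b$ for MSE and $q=C/(e^b+C-1)$ for cross-entropy. Since $U^\top y_c=U_c$, convexity gives $u_c(aU)=U_c$ while $q>0$. Therefore $F(aU)=qU/C$.

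Let $a(\omega)$ solve $\dot a=q/C$ with $a(0)=0$. Integrating this equation gives the table in Section 3.1.

### 4.2 A Perceptron Inside the Network

It remains to explain why the features become optimal in a nonconvex network. Put
$$\rho=\max(|z|,r)=\big(r^2+\mathrm{ReLU}(|z|^2-r^2)\big)^{1/2}.$$
Backpropagation assigns to $z\mapsto h$ the Jacobian
$$H=(I-\alpha hh^\top)/\rho .$$
The slope $\alpha$ is $0$ for $|z|<r$, is $1$ for $|z|>r$, and lies in $[0,1]$ otherwise. A vector $m$ backpropagated from $h$ gives the update direction $g=J^\top Hm$, where $J$ is the backpropagation Jacobian of $z$ in $\theta$. The $Z$-block of $g$ is $Hm\Psi^\top$.

We test $g$ against two directions.

- Let $u=(u_1,\dots,u_C)$ be unit vectors, with $u_2=-u_1$ under (A). Define a direction in the $A$-block by $P(u)=u_1p^\top$ under (A), and by $P(u)=\sum_ju_{c(j)}p_j^\top$ under (B).
- Let $\Lambda$ be the diagonal matrix with entries $1$ on $A$, $1/L$ on all other weights in $\theta$, and $i/L$ on the biases of layer $i$. The second direction is $\Lambda\theta$. We put $Q=\langle\theta,\Lambda\theta\rangle\ge|\theta|^2/L$.

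**Lemma 4.** *For an input of class $c$, let $d=\langle u_c,Hu_c\rangle$. Then:*

1. *$\rho d=1-\alpha\langle u_c,h\rangle^2\ge\max\big(1-\langle u_c,h\rangle^2,\,1-\alpha\big)$, and $|Hu_c|^2\le d/r$.*
2. *$\langle P(u),g\rangle=\mu(x)\langle u_c,Hm\rangle$, with $\mu(x)\ge1$.*
3. *$|\langle\Lambda\theta,g\rangle|\le rd\,|m|\le|m|$.*

*Proof.* Part 1 follows from the formula for $H$ and from $0\preceq H\preceq I/r$. Part 2 holds because $P(u)\varphi(x)=\mu(x)u_c$ with $\mu(x)\ge1$.

For part 3, differentiate along $\Lambda\theta$. By induction, the preactivation of layer $i$ has derivative $i/L$ times itself, for any slopes at the kinks. Hence $J\Lambda\theta=z$ and $\langle\Lambda\theta,g\rangle=\langle Hz,m\rangle$. Now $Hz=(1-\alpha|h|^2)h$. This vanishes if $|z|>r$, and otherwise has norm at most $1-\alpha\le rd$. ∎

Suppose for a moment that $m=u_c$ is fixed and $\dot\theta=\mathbb Eg$. Let $M=\langle P(u),\theta-\theta_0\rangle$. Lemma 4 gives
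$$\dot M\ge\mathbb Ed,\qquad \dot Q\le2r\dot M .$$
Thus $|\theta|^2$ grows at most linearly in $M$, while $M$ is at most linear in $|\theta|$. As in Novikoff's proof, both are bounded for all time, and this controls every layer of the network. It follows that $\mathbb Ed$ is integrable in time, which forces $h\to\pm u_c$.

The appendices address what this calculation omits. The targets rotate (Appendices B and D), the wrong sign must be excluded (Appendices B and C), and SGD must remain collapsed for order $\gamma^2/\eta$ noisy steps (Appendix E).

## 5 Conclusion

For normalized ReLU networks with a separating shortcut, and under the conditions of Theorems 1 and 2, the ultra-rich limit has a description as simple as that of the lazy limit. The features are optimal for the current readout, and only the readout has slow dynamics. Collapse on the whole data distribution takes place during the loss plateau.

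Several questions remain open. We do not locate the maximal learning rate, and our constants may depend on the width. The proof uses the shortcut and the particular floor in the normalization. It does not cover noisy labels or imbalanced classes. For more than two classes, we do not know whether the lower bound on $\sigma$ can be removed for generic initializations.

## Appendix A: Flows of Nonsmooth Networks

Let $\pi$ denote either $\theta$ or $(W,\theta)$. Let $G(x;\pi)$ be, on each class, a smooth function of $h(x;\theta)$ and $\pi$. Let $\partial G(x;\pi)$ be the convex hull of its backpropagated gradients, over all slopes in $[0,1]$ at the kinks. This set is compact, is locally bounded uniformly in $x$, and has closed graph. Lemma 4 and the formula for the $Z$-block apply to each of its elements, with $\alpha$ averaged, because the underlying identities are affine in $\alpha$.

Write $\mathbb E\partial G(\pi)$ for the set of expectations of measurable selections. It is compact and convex, and its support function is the expected support function (Aumann, 1965). A *flow of $G$* is a locally Lipschitz curve with $\dot\pi\in\mathbb E\partial G(\pi)$ almost everywhere. Flows need not be unique.

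The next lemma is standard (Benaïm et al., 2005; Davis et al., 2020; Bolte & Pauwels, 2021).

**Lemma 5.**

*(i) Along a flow, $\frac{d}{ds}\mathbb EG=|\dot\pi|^2$ almost everywhere.*

*(ii) Consider a sequence of finite recursions $\pi_{k+1}=\pi_k+\eta_k(g_k+\zeta_k)$, with $g_k\in\mathbb E\partial G(\pi_k)$. Suppose the iterates and the total times $\sum_k\eta_k$ are uniformly bounded, and that $\max_k\eta_k$ and $\max_k|\sum_{j<k}\eta_j\zeta_j|$ tend to zero. Then a subsequence of the linear interpolations converges uniformly to a flow. Likewise, a locally uniformly bounded sequence of flows has a subsequence converging locally uniformly to a flow.*

*Proof.* A Lipschitz scalar function has zero derivative almost everywhere on its zero set. So, along a Lipschitz curve, the chain rule for a ReLU holds almost everywhere with every admissible slope. Induction over the layers and Fubini's theorem give, for almost every $s$ and almost every $x$, that $\frac d{ds}G=\langle g,\dot\pi\rangle$ for all $g\in\partial G$. Averaging over $x$ proves (i).

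In (ii), Arzelà–Ascoli gives a Lipschitz subsequential limit. The closed graph and Fatou's lemma give, for every vector $v$ and all $s<s'$,
$$\langle v,\pi(s')-\pi(s)\rangle\le\int_s^{s'}\mathbb E\max_{g\in\partial G}\langle v,g\rangle .$$
Differentiating for a countable dense set of $v$ shows that the limit is a flow. ∎

We also use the following fact repeatedly.

**(U)** For bounded $\theta$ and unit vectors $u_c$, if $\mathbb E[1-\langle u_c,h\rangle]\to0$, then $\sup_x|h-u_c|\to0$. Similarly, if $\mathbb E[1-\langle u_c,h\rangle^2]\to0$, then the integrand tends to zero uniformly.

To see this, pass to a limit of $(\theta,u)$. The limiting integrand is continuous and nonnegative with mean zero, so it vanishes on the support $\mathcal X$.

Throughout, $K$ denotes a finite constant that may change from line to line.

## Appendix B: The Plateau for Two Classes

**Proposition 6.** *Assume (A) and (1). Consider the flows of $G=\langle W^\top y_c,h\rangle$ in $(W,\theta)$ starting at $(W_0,\theta_0)$. There is $R_0$ such that $|\theta|\le R_0$ along all of them. Uniformly over these flows, $|w_1(\tau)|\to\infty$ and $\sup_x|h-\hat w_c|\to0$ as $\tau\to\infty$.*

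*Proof.* All constants below are uniform over flows. Write $w=w_1=-w_2$ and $\Phi=\mathbb EG=\langle w,\bar h\rangle$. Then
$$\dot w=\tfrac12\bar h,\qquad \dot\Phi=\tfrac12|\bar h|^2+|\dot\theta|^2\ge\sqrt2\,|\bar h||\dot\theta| .$$

*The readout grows linearly.* Let $\tau_1=8\varrho/|\bar h_0|$. If $\theta$ leaves the ball in (1) before $\tau_1$, then $\Phi$ gains at least $\varrho|\bar h_0|/\sqrt2$. Otherwise it gains at least $\tau_1|\bar h_0|^2/8=\varrho|\bar h_0|$. In both cases
$$|w(\tau_1)|\ge\Phi(\tau_1)\ge\varrho|\bar h_0|/5 .$$
Also $|w|\le|w(0)|+\tau/2$, and $\dot Q\le2|w|$ by Lemma 4. So the flow is bounded up to $\tau_1$.

For $\tau\ge\tau_1$, put $\nu=\Phi/|w|=\langle\hat w,\bar h\rangle$. Then
$$\frac{d|w|}{d\tau}=\frac\nu2,\qquad \dot\nu=\frac{(|\bar h|^2-\nu^2)/2+|\dot\theta|^2}{|w|}\ge0 .$$
Hence $\nu\ge1/K$ and $\tau/K\le|w|\le K\tau$.

*The hidden weights are bounded.* Apply Lemma 4 with $u_c=\hat w_c$ and $m=|w|u_c$. Define
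$$M(\tau)=\int_{\tau_1}^\tau\langle P(u),\dot\theta\rangle,\qquad I(\tau)=1+\int_{\tau_1}^\tau\Big|\frac{d\hat w}{d\tau}\Big|,\qquad R(\tau)=1+\max_{[0,\tau]}|\theta| .$$
The lemma gives $\dot M\ge|w|\mathbb Ed$ and $\dot Q\le2r\dot M$, so $R^2\le K(1+M)$. Integration by parts gives $M\le KRI$. Therefore
$$R\le KI,\qquad M\le KI^2 . \tag{4}$$

Let $E=\mathbb E[1-\langle\hat w,h\rangle^2]$. Since $\rho\le KR^L$, we have $E\le\min(1,KR^L\mathbb Ed)$. The component of $\bar h$ orthogonal to $w$ has norm at most $\sqrt E$, so $|d\hat w/d\tau|\le K\sqrt E/\tau$.

The bound $E\le1$ gives $I\le K(j+1)$ on the interval $[2^j\tau_1,2^{j+1}\tau_1]$. By (4), the integral of $\tau E$ over this interval is at most $K(j+1)^{L+2}$. By Cauchy–Schwarz, the increase of $I$ over it is at most
$$K\Big(\int\tau E\Big)^{1/2}\Big(\int\tau^{-3}\Big)^{1/2}\le K(j+1)^{(L+2)/2}\,2^{-j}.$$
These bounds are summable. So $I$, $R$, $M$ and $\int\tau E$ are bounded.

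*The signs are correct.* Along a flow defined for all time, choose times tending to infinity at which $E\to0$ and $(\hat w,\theta)$ converges. In the limit, $h(x)=\pm\hat w$ at every $x$. The sign is constant on each class by connectedness. The classes are balanced, so the limit of $\nu$ is $-1$, $0$ or $1$. Since $\nu$ is positive and nondecreasing, $\nu\to1$.

This convergence is uniform over flows. Otherwise, monotonicity and Lemma 5(ii) would produce a flow with $\nu\le1-\varepsilon$ forever, for some $\varepsilon>0$. As $\nu=\mathbb E\langle\hat w_c,h\rangle$, fact (U) completes the proof. ∎

## Appendix C: Excluding Inverted Clusters

With more clusters, monotonicity no longer rules out $h=-u_c$ on some of them. We show that such a cluster would make the last hidden layer unbounded.

**Proposition 7.** *Assume (B). Let $Y_0$ be centered, with rows $l_cu_c$, where $|u_c|=1$ and $\frac12\le l_c\le2$. Suppose that $Z_0^\top$ maps $\ker Y_0$ onto $\mathbb R^{\dim\Psi}$. Then the flows of $G=\langle Y_0^\top y_c,h\rangle$ in $\theta$ starting at $\theta_0$ are uniformly bounded. Moreover, $\sup_x|h-u_c|\to0$ as $s\to\infty$, uniformly over these flows.*

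*Proof.* Here $m=l_cu_c$. Put $M=\langle P(u),\theta-\theta_0\rangle$. Lemma 4 gives $\dot M\ge\frac12\mathbb Ed$ and $\dot Q\le2r\dot M$. As in Section 4.2, $\theta$ and $M$ are bounded, uniformly over flows.

Fix a flow defined for all time. The function $E=\mathbb E[1-\langle u_c,h\rangle^2]$ is Lipschitz in time and is at most $K\dot M$. It is therefore integrable and tends to zero. By (U) and connectedness, $h(x)\to\varsigma(x)u_c$ uniformly, for a sign $\varsigma$ that is constant on each cluster.

*The flow moves little over long windows.* The objective $\Phi=\mathbb EG$ increases to $\Phi_\infty=\mathbb E[\varsigma l_c]$, and $\Phi_\infty-\Phi\le2E$ at large times. Hence
$$\int_0^\infty s|\dot\theta|^2\,ds=\int_0^\infty(\Phi_\infty-\Phi)\,ds<\infty .$$
By Cauchy–Schwarz, for each fixed $k>1$, the length of the flow on $[s,ks]$ tends to zero as $s\to\infty$.

*An upper bound on growth.* For $n\in\ker Y_0$, put $v=Z^\top n$. Since $\dot Z=\mathbb E[Hm\Psi^\top]$, $n\perp m$ and $\langle n,h\rangle=\langle v,\Psi\rangle/\rho$, we have
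$$\dot v=Sv,\qquad S=-\mathbb E\big[\alpha\,l_c\langle u_c,h\rangle\rho^{-2}\,\Psi\Psi^\top\big].$$
The matrix $S$ has operator norm at most some $K_*$, so $|v(s)|\ge e^{-K_*s}|v(0)|$.

Restrict $n$ to a subspace of $\ker Y_0$ on which $n\mapsto v(0)$ is an isomorphism onto $\mathbb R^{\dim\Psi}$. Then $n\mapsto v(s)$ is also an isomorphism, with inverse of norm at most $Ke^{K_*s}$. As $Z$ is bounded,
$$|v(s')|\le Ke^{K_*s}|v(s)|\qquad\text{for all }s,s' . \tag{5}$$

*An inverted cluster violates this bound.* Suppose $\varsigma=-1$ on cluster $j$. Choose $s_i\to\infty$ with $\theta(s_i)\to\theta_*$. Let $S_*=-\mathbb E[\varsigma\,l_c\rho^{-2}\Psi\Psi^\top]$, evaluated at $\theta_*$. By (B), its quadratic form is positive at the vector $(p_j,0)$. So its top eigenvalue $\lambda$ is positive. Let $\lambda'>0$ be such that all other eigenvalues are at most $\lambda-\lambda'$, and fix $k$ with $\lambda(k-1)/2>K_*$.

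On $[s_i,ks_i]$, the flow converges uniformly to $\theta_*$. Together with $1-\alpha\le\rho d$, this gives
$$\|S-S_*\|\le e_i(s):=\varepsilon_i+K\dot M(s),\qquad\varepsilon_i\to0 .$$

Choose $v(s_i)\ne0$ in the top eigenspace of $S_*$. Let $v_+$ be the projection of $v$ onto that eigenspace, and let $v_-=v-v_+$. As long as $\zeta=|v_-|/|v_+|\le1$,
$$\frac d{ds}\log|v_+|\ge\lambda-2e_i,\qquad \dot\zeta\le-\lambda'\zeta+4e_i .$$
Thus $\zeta\le4\varepsilon_i/\lambda'+4K\int_{s_i}^\infty\dot M$, which is less than $1$ for large $i$. So the inequalities hold on the whole window, and
$$|v(ks_i)|\ge\tfrac12e^{\lambda(k-1)s_i/2}|v(s_i)| .$$
This contradicts (5) for large $i$.

Hence $\varsigma\equiv1$. Uniformity over flows follows from the monotonicity of $\Phi$, as in Proposition 6. ∎

## Appendix D: The Readout Near a Simplex

In this appendix, constants depend only on $C$, the loss and $\Omega$. On $[0,\Omega+1]$ we have $1/K\le\dot a\le1$. For a simplex $U$ and a small $\delta_*>0$, define the convex set
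$$\mathcal K=\{aY:\ 0<a\le a(\Omega+1),\ Y\text{ centered},\ |Y-U|\le\delta_*\}.$$
For $X\in\mathcal K$, let $n_c$ be the direction of its $c$-th row, and let $\beta=\frac1C\sum_cn_c$.

**Lemma 8.** *If $\delta_*$ is small enough, the following hold for $X=aY\in\mathcal K$.*

*(i) The minimizer $u_c(X)$ is unique and has unit norm. Both $u_c$ and $F=-\nabla\mathcal V$ are smooth in $(a,Y)$ up to $a=0$, and are $K$-Lipschitz in $Y$. For $C=2$, $u_c=n_c$.*

*(ii) The maps $u_c-n_c$ and $F_c-(n_c-\beta)/C$ are $K$-Lipschitz in $X$ and have norm at most $Ka$. Here $F_c$ is the $c$-th row of $F$.*

*(iii) For $|h|\le1$,*
$$\frac aK\big(1-\langle u_c,h\rangle\big)\le\ell(Xh,c)-\ell(Xu_c,c)\le Ka\big(1-\langle u_c,h\rangle\big).$$

*(iv) Suppose a feature $h$ satisfies $|h-u_c|\le\delta_*$, and let $m=X^\top\Delta(Xh,c)$. With $d$ as in Lemma 4,*
$$\langle u_c,Hm\rangle\ge\frac{ad}K,\qquad|m|\le Ka,\qquad|Hm|^2\le\frac{Ka^2d}r,\qquad|h-u_c|^2\le2\rho d .$$

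*Proof.* Consider the equation $u=\tilde m/|\tilde m|$, where $\tilde m=Y^\top\Delta(aYu,c)$. At $Y=U$ it is solved by $u=U_c$, with $\tilde m=qU_c$. There, the derivative of $u-\tilde m/|\tilde m|$ in $u$ is
$$I+\frac aq(I-U_cU_c^\top)\,U^\top\nabla^2\ell\,U .$$
This is invertible, because a product of two positive semidefinite matrices has nonnegative eigenvalues. The implicit function theorem gives a smooth solution near the compact segment $Y=U$, $0\le a\le a(\Omega+1)$.

This solution satisfies $X^\top\Delta(Xu,c)=\lambda u$ with $a/K\le\lambda\le Ka$. Convexity and $\nabla^2\ell\preceq I$ give
$$0\le\ell(Xh,c)-\ell(Xu,c)-\lambda(1-\langle u,h\rangle)\le\tfrac12|X|^2|h-u|^2 .$$
Since $|h-u|^2\le2(1-\langle u,h\rangle)$, this shows that $u=u_c(X)$ is the unique minimizer and proves (iii). The envelope theorem gives $F=-\nabla\mathcal V$. For $C=2$ the row space is a line, so $u_c=n_c$ by continuity. This proves (i).

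The maps in (ii) are smooth in $(a,Y)$ and vanish at $a=0$. Their $Y$-derivatives are therefore $O(a)$, so their $X$-derivatives are bounded. The constants do not depend on $N$, because the problem is orthogonally equivariant and the rows of any $X$, $X'$ and $U$ span at most $3C$ dimensions.

For (iv), write $m=\lambda u+\Xi(u-h)$, where $\Xi$ is an average of $X^\top\nabla^2\ell\,X$ along a segment. Then $0\preceq\Xi\preceq KaI$. We also have
$$\rho Hu=(u-h)+(1-\alpha\langle u,h\rangle)h .$$
Since $0\le\langle u,h\rangle\le1$, both $1-\alpha\langle u,h\rangle$ and $1-\langle u,h\rangle$ lie in $[0,\rho d]$. Hence $|h-u|^2\le2\rho d$. Dropping the nonnegative term $\langle u-h,\Xi(u-h)\rangle$ gives
$$\langle u,Hm\rangle\ge(\lambda-Ka\delta_*)\,d ,$$
which is at least $\lambda d/2$ after shrinking $\delta_*$. Finally, $|Hm|\le\lambda\sqrt{d/r}+Ka|h-u|/\rho\le Ka\sqrt{d/r}$. ∎

The field $F$ has a Lipschitz constant of order $1/a$ near the origin. A direct Grönwall estimate would therefore lose a power of $\gamma$. The next lemma avoids this loss.

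**Lemma 9.** *There are $\delta_1\in(0,\delta_*]$ and $K_1\ge1$ with the following property. Let $X$ be a centered Lipschitz curve on $[\omega_0,\omega_1]\subset(0,\Omega+1]$, with $\dot X=F(X)+\zeta$. Suppose that $e(\omega):=|X(\omega)/a(\omega)-U|\le\delta_1$ throughout, and put*
$$\mathcal E=e(\omega_0)+\int_{\omega_0}^{\omega_1}\frac{|\zeta|}a .$$
*Then $e\le K_1\mathcal E$ throughout, and each $u_c(X)$ has total variation at most $K_1(1+\mathcal E)$.*

*Proof.* At $X=aU$, the map $F_c-(n_c-\beta)/C$ equals $(q-1)U_c/C$, and $|q-1|\le Ka$. By Lemma 8(ii), the rows of $X$ therefore satisfy
$$\dot X_c=\dot a\,n_c-\beta/C+\zeta'_c,\qquad|\zeta'|\le|\zeta|+Kae .$$
With $l_c=|X_c|$, this gives
$$|\dot l_c-\dot a|\le|\beta|+|\zeta'|,\qquad \dot n_c=l_c^{-1}(I-n_cn_c^\top)(\zeta_c'-\beta/C). \tag{6}$$

For $C=2$ we have $\beta=0$. For $C\ge3$ we have $\frac1C\sum_c(I-U_cU_c^\top)\succeq\frac12I$. If $\delta_1$ is small, averaging (6) over $c$ then gives
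$$\frac{d|\beta|}{d\omega}\le-\frac{|\beta|}{Ka}+\frac{K|\zeta'|}a .$$
Since $|\beta(\omega_0)|\le Ke(\omega_0)$, in both cases
$$\int_{\omega_0}^\omega\frac{|\beta|+|\zeta'|}a\le K\Big(\mathcal E+\int_{\omega_0}^\omega e\Big).$$

By (6), a multiple of the right side bounds the variation of $n_c$. Because $a$ is increasing, it also bounds $|l_c/a-1|$. Thus $e\le K(\mathcal E+\int e)$, and Grönwall's inequality gives $e\le K\mathcal E$. The variation of $n_c$ is then at most $K\mathcal E$. By Lemma 8(ii), the variation of $u_c-n_c$ is at most $K\int|\dot X|\le K(1+\mathcal E)$. ∎

## Appendix E: From the Plateau Through the Loss Drop

Put $\bar\eta=\eta/\gamma^2$, and write $\operatorname{av}_t$ for the average over batch $t$. SGD reads
$$X_{t+1}=X_t+\bar\eta\operatorname{av}_t[\Delta h^\top],\qquad\theta_{t+1}=\theta_t+\eta\operatorname{av}_t[J^\top Hm],\qquad m=X_t^\top\Delta .$$

**Proposition 10.** *For each $\delta>0$ there is $\delta_0>0$, depending only on $\delta$, $C$, the loss and $\Omega$, with the following property. Assume (A) or (B), and fix $R_0$. Then there are $R$, $\varepsilon_0>0$ and $\sigma_1\ge1$ as follows.*

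*Fix $\sigma_2\ge\sigma_1$. Start SGD at any point satisfying*
$$|\theta_0|\le R_0,\qquad|W_0/\sigma-U|\le2\delta_0,\qquad\sup_x|h-\hat w_c|\le\varepsilon_0$$
*for some simplex $U$ and some $\sigma\in[\sigma_1,\sigma_2]$. Define $\omega_0$ by $a(\omega_0)=\sigma/\gamma$, and put $a_t=a(\omega_0+\bar\eta t)$ and $Y_t=X_t/a_t$. Then the following hold w.h.p., uniformly over such starting points.*

1. *$|\theta_t|\le R$ and $|Y_t-U|\le\delta$ for all $t\le T$.*
2. *$\sum_{t<T}\eta a_t\operatorname{av}_t|h-u_c(X_t)|^2$ is bounded independently of $\gamma$.*
3. *For each fixed $\varepsilon>0$ and a suitable $\tau_0(\varepsilon)$, $\sup_x|h_t-u_c(X_t)|\le\varepsilon$ for $\tau_0\gamma/\eta\le t\le T$.*

*Moreover, (2) holds.*

*Proof.* We may assume $3\delta\le\delta_1\le1$. Set $\delta_0=\delta/(6K_1)$. Below, $K$ may depend on the network, the data and $R_0$, but not on $R$, $\sigma$ or $\gamma$. Constants $K_R$ may also depend on $R$. We choose $R$ first, then $\varepsilon_0$ and $\sigma_1$, and finally let $\gamma\to\infty$.

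Define
$$M_t=\sum_{k<t}\big\langle P(u(X_k)),\theta_{k+1}-\theta_k\big\rangle .$$
Let $t_*$ be the first $t\le T$ at which one of the following fails, or $T$ if none does:
$$M_t\le R,\qquad|\theta_t|\le R,\qquad|Y_t-U|\le\delta,\qquad\sup_x|h_t-u_c(X_t)|\le\delta_*/2 . \tag{7}$$
These hold at $t=0$ if $R\ge R_0$, $\varepsilon_0\le\delta_*/4$ and $\gamma$ is large. One step changes $\theta$ and $M$ by $O(\eta)$, and changes $Y$ by $O(\eta/\gamma)$. So, up to and including $t_*$, the bounds (7) hold with their right sides doubled. All processes below are stopped at $t_*$. We show that w.h.p. (7) still holds at $t_*$.

**Step 1: The perceptron inequalities.** By Lemmas 4 and 8(iv),
$$M_{t+1}-M_t\ge\eta a_t\operatorname{av}_t[d]/K\ge0 .$$
The same lemmas then give
$$|\theta_{t+1}-\theta_t|^2\le K_R\,\eta a_t(M_{t+1}-M_t),\qquad \eta a_t\operatorname{av}_t|h-u_c|^2\le K_R(M_{t+1}-M_t), \tag{8}$$
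as well as $Q_{t+1}-Q_t\le(K+K_R\eta)(M_{t+1}-M_t)$. Since $\eta\to0$, for large $\gamma$ we obtain
$$|\theta_t|^2\le K(1+M_t). \tag{9}$$

**Step 2: The readout stays near the simplex.** The noise from sampling the classes is the martingale
$$\xi_t=\bar\eta\sum_{k<t}\Big(\operatorname{av}_k\big[\Delta(X_ku_c,c)u_c^\top\big]-F(X_k)\Big),\qquad u_c=u_c(X_k).$$
Its increments are at most $K\bar\eta$, so $\mathbb E|\xi_t|^2\le K\bar\eta a_t$. We have $\bar\eta/a_0=\eta/(\gamma\sigma)\to0$, and $\sum_t\bar\eta a_t^{-j}\le Ka_0^{1-j}$ for each fixed $j>1$. It follows that
$$\max_t\frac{|\xi_t|}{a_t},\qquad\sum_t\frac{\bar\eta|\xi_t|}{a_t^2},\qquad\sum_t\frac{\eta|\xi_t|^2}{a_t} \tag{10}$$
all tend to zero in probability. For the first, the Hájek–Rényi inequality bounds the probability of exceeding $\kappa$ by $K\kappa^{-2}\sum_t\bar\eta^2/a_t^2\le K\kappa^{-2}\bar\eta/a_0$. The other two have expectations at most $K(\bar\eta/a_0)^{1/2}$ and $K\eta$.

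Let $\tilde X$ interpolate $X_t-\xi_t$ linearly in $\omega$. By (10), w.h.p. $|\tilde X/a-U|\le\delta_1$. During step $t$, it satisfies $d\tilde X/d\omega=F(\tilde X)+\zeta$, where
$$|\zeta|\le K\operatorname{av}_t|h-u_c|+K(|\xi_t|+\bar\eta)/a_t .$$
By (8) and Cauchy–Schwarz,
$$\sum_t\frac{\bar\eta}{a_t}\operatorname{av}_t|h-u_c|\le K_R\Big(\gamma^{-2}\sum_t\frac{\bar\eta}{a_t^3}\Big)^{1/2}\le\frac{K_R}\sigma .$$
For $\sigma_1$ large, Lemma 9 therefore applies w.h.p. with $\mathcal E\le3\delta_0$. It gives $|Y_t-U|\le\delta/2+o(1)$, which is the third bound in (7). It also shows that each $u_c(\tilde X)$ has variation at most $2K_1$.

**Step 3: The hidden weights stay bounded.** Replace $X_k$ by $X_k-\xi_k$ in the definition of $M_t$. By (8), Cauchy–Schwarz and (10), the error is at most
$$K\sum_k\frac{|\xi_k|}{a_k}|\theta_{k+1}-\theta_k|\le K_R\Big(\sum_k\frac{\eta|\xi_k|^2}{a_k}\Big)^{1/2}=o(1).$$
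Summation by parts and the variation bound from Step 2 now give
$$M_t\le K\max_{k\le t}|\theta_k|+o(1).$$
With (9) and the monotonicity of $M$, this yields $M_t\le K$ and $|\theta_t|\le K$. This constant does not depend on $R$. We choose $R$ larger than it, which gives the first two bounds in (7).

**Step 4: The features stay collapsed.** Define
$$\Gamma(\theta;a,Y)=a^{-1}\,\mathbb E\big[\ell(aYh,c)-\ell(aYu_c,c)\big].$$
This extends continuously to $a=0$. By Lemma 8(iii), it is comparable to $\mathbb E[1-\langle u_c,h\rangle]$.

Freeze $(a,Y)$, and consider a flow in $\theta$ of $G=a^{-1}[\ell(0,c)-\ell(aYh,c)]$, also extended to $a=0$. Suppose that it satisfies $|\theta|\le2R$ and $\sup_x|h-u_c|\le\delta_*$. Lemmas 4 and 8(iv) give
$$|\dot\theta|\ge\langle P(u),\dot\theta\rangle/K\ge\mathbb Ed/K\ge\Gamma/K_R .$$
By Lemma 5(i), $\dot\Gamma\le-\Gamma^2/K_R$. Hence
$$\Gamma(s)\le\mathcal T_s(\Gamma(0)),\qquad\mathcal T_s(y):=\frac y{1+sy/K_R}. \tag{11}$$

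Now divide the steps into consecutive deterministic windows, on each of which $\sum\eta a_t\in[1,2]$. The last window may be shorter. There are at most $K\gamma^2$ windows. A window starting at step $t$ has at most $2/(\eta a_t)$ steps. During it, $(a,Y)$ changes by at most
$$K/(\gamma a_t)^2\le K/\sigma^2 . \tag{12}$$

Within a window, the sampling noise in $\theta$ is a martingale whose squared increment bounds sum to at most $K_R\eta$. By the maximal Azuma inequality, the probability that it exceeds $\kappa'$ in some window is at most
$$K\gamma^2\exp\big(-\kappa'^2/(K_R\eta)\big).$$
This tends to zero for each fixed $\kappa'>0$, because $\eta\log\gamma\to0$.

We claim that for every $\kappa>0$ there is $\kappa'>0$ with the following property. If the step sizes $\eta a_t$, the noise and the change in $(a,Y)$ over a window are all at most $\kappa'$, then throughout that window
$$\Gamma\le\mathcal T_s(\Gamma_{\rm start})+\kappa , \tag{13}$$
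where $s$ is the elapsed sum of $\eta a_t$. If not, take a sequence of counterexamples with $\kappa'\to0$, along which $(a,Y)$ converges. Replacing $(a_t,Y_t)$ by its limit changes the drift by $o(1)$. Lemma 5(ii) then produces a flow violating (11).

By (U), choose $\Gamma_*>0$ such that $\Gamma\le2\Gamma_*$ implies $\sup_x|h-u_c|\le\delta_*/4$. Choose $\varepsilon_0$ so that initially $\Gamma\le\Gamma_*$ for large $\gamma$. Take $\kappa=\Gamma_*-\mathcal T_1(\Gamma_*)$, and enlarge $\sigma_1$ so that (12) is at most $\kappa'$. Since $\mathcal T_1$ is increasing, (13) gives $\Gamma\le\Gamma_*$ at the start of every window and $\Gamma\le2\Gamma_*$ within it. This proves the last bound in (7).

**Step 5: Conclusions.** We have shown that w.h.p. (7) holds up to $T$. This proves part 1, and summing (8) proves part 2.

For part 3, choose $\Gamma'>0$ such that $\Gamma\le2\Gamma'$ implies $\sup_x|h-u_c|\le\varepsilon$. Take $\kappa=\frac12(\Gamma'-\mathcal T_1(\Gamma'))$. Since $\gamma a_t\ge\tau/K$, estimate (12) shows that (13) holds w.h.p. with this $\kappa$ on all windows starting after some fixed $\tau$.

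The function $y-\mathcal T_1(y)$ is increasing. So each such full window lowers $\Gamma$ by at least $\kappa$, until a window starts with $\Gamma\le\Gamma'$. From then on $\Gamma\le2\Gamma'$. This takes a bounded number of windows, and each lasts at most $2/\sigma$ on the clock $\tau$. Part 3 follows.

Finally, by (8) and Cauchy–Schwarz,
$$\Big|X_t-X_0-\bar\eta\sum_{k<t}F(X_k)\Big|\le|\xi_t|+K\bar\eta\sum_k\operatorname{av}_k|h-u_c|\le|\xi_t|+K_R\frac{\sqrt{\log\gamma}}\gamma .$$
Since $X_0\to0$, (10) gives (2). ∎

## Appendix F: Proofs of the Main Results

In each setting, we first show that w.h.p. SGD reaches a starting point for Proposition 10 within $O(\gamma/\eta)$ steps.

**Entry for Theorem 1.** Take $R_0$ larger by one than the bound in Proposition 6, and obtain $\varepsilon_0$ and $\sigma_1$ from Proposition 10. Choose $\tau_2$ so that every flow in Proposition 6 satisfies $|w_1|\ge\sigma_1+1$ and $\sup_x|h-\hat w_c|\le\varepsilon_0/2$ at time $\tau_2$.

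For $\tau\le\tau_2$, SGD is a recursion as in Lemma 5(ii), with $G=\langle W^\top y_c,h\rangle$ and step size $\eta/\gamma$. Stop it on leaving a ball whose interior contains the closure of all these flows up to $\tau_2$. Since $\Delta=y_c+O(1/\gamma)$, the error in the drift is $O(1/\gamma)$. The accumulated noise has variance $O(\eta/\gamma)$, so its maximum tends to zero in probability by Doob's inequality.

By Lemma 5(ii), the uniform distance from the iterates to the set of flows tends to zero in probability. In particular, w.h.p. they do not leave the ball. At step $\lfloor\tau_2\gamma/\eta\rfloor$ they w.h.p. meet the conditions of Proposition 10, with $\sigma=|w_1|$ bounded and $U=W/|w_1|$. This $U$ is exactly a simplex, so the argument applies for every $\delta>0$.

**Entry for Theorem 2.** Take $R_0$ larger by one than the bound in Proposition 7, and again obtain $\varepsilon_0$ and $\sigma_1$. Choose $s_0$ so that every flow in Proposition 7 has feature error at most $\varepsilon_0/3$ at time $s_0$.

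Use the clock $s=\eta\sigma t/\gamma$. For $s\le s_0$ and large $\gamma$,
$$|W_t/\sigma-Y_0|\le2s_0/\sigma^2,\qquad\Delta=y_c+O(\sigma/\gamma).$$
So $\theta_t$ follows a recursion for $G=\langle Y_0^\top y_c,h\rangle$, with step size $\eta\sigma/\gamma$ and drift error $O(s_0/\sigma^2+\sigma/\gamma)$. After stopping as above, its noise tends to zero in probability. By Lemma 5(ii), there is $\sigma_0\ge\sigma_1$ such that, for every fixed $\sigma\ge\sigma_0$, the conditions of Proposition 10 hold w.h.p. at time $s_0$.

**Completion of both proofs.** Apply Proposition 10 from the entry step, using the Markov property. Its clock differs from $\eta t/\gamma^2$ by $O(1/\gamma)$, and $\theta_t$ is bounded before entry.

Part 3 gives the collapse in (a). By part 1 and Lemma 8, $|u_c(X_t)-U_c|\le K\delta$. Hence, after the collapse,
$$\Big|Y_th_t(x)-\frac C{C-1}\,y_{c(x)}\Big|\le K(\delta+\varepsilon),$$
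where $K$ depends only on $C$, the loss and $\Omega$. For small $\delta$ and $\varepsilon$, the correct class therefore has the largest logit. Multiplying by $a_t$ bounds the error in (b) by $K(\delta+\varepsilon)+o(1)$. Before step $\tau_0\gamma/\eta$, both $f_t$ and $b(\eta t/\gamma^2)$ are $O(1/\gamma)$, by (3) and the definition of $b$. Running the argument with smaller $\delta$ and $\varepsilon$ proves (b). It also gives the stated bound on $|u_c(X_t)-U_c|$, which holds before entry because $|W_t/\sigma-U|\le2\delta_0$ there.

For $t\ge T/2$, the factor $a_t$ is bounded below. Since $\eta T\sim\Omega\gamma^2$, parts 1 and 2 give (c). In Theorem 2, the steps before entry contribute $O(1/\gamma)$ to (2), so (2) follows as well. ∎

**Proof of Corollary 3.** Near the initialization, each step moves the parameters by $O(\eta/\gamma)$, which gives case 1. In case 2, (3) gives $X_n\to0$, so the loss tends to $\mathcal L_\infty(0)$. Lemma 8(ii) gives $u_c(X_n)-\hat w_c\to0$, and conclusion (a) gives the remaining claims. Case 3 follows from (b). ∎
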